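# The memory cost of majority in a noisy urn model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boucheron and Gardy obtained the learning curve of majority voting for noisy symmetric functions from a model of $n$ equiprobable urns. We ask what becomes of this curve when the learner reads its examples once and keeps only $B$ bits. We work in the limit where the noise rate $(1-\theta)/2$ tends to $1/2$. For $n\to\infty$ and $B$ of order $n\log(1/\theta)$, we identify the optimal learning curve as the value of a control problem for a diffusion. It equals the majority curve exactly when $B\ge(1-o(1))\,n\log_2(1/\theta)$. We also prove a lower bound on the product of memory and sample size, whose constant is sharp when $n+\log(1/\theta)\ll B\ll n\log(1/\theta)$.

## 1 Introduction

### From majority voting to memory

A symmetric Boolean function assigns one label to each Hamming weight. Boucheron and Gardy [2] treat the $n$ possible weights as equiprobable urns and the examples as balls. A ball is good if its label is correct, and bad if the label has been flipped, which happens with probability $\mu<1/2$. Against a uniformly random target, the best learner takes a majority vote in each urn. They compute the limiting error of this learner after $k=\alpha n$ examples, and its gaussian fluctuations.

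They also observe that noise destroys the Markov property of the classical occupancy process. This has a practical side. Without noise, a learner needs three states per urn. With noise, the current winner of a vote does not determine how the vote will evolve, and the majority learner stores the margin as well. Put $\theta=1-2\mu$. An urn needs about $\theta^{-2}$ balls, so its margin occupies about $\log_2(1/\theta)$ bits.

Can a smaller state achieve the same curve? A learner could round its counters, compress them jointly, or reuse the space of the urns that look settled. We determine how much all such devices can save when $\theta\to0$. For a learner that reads $k$ examples in one pass with $B$ bits of memory, the relevant parameters are

$$s=\frac{\theta^2k}{n},\qquad b=\frac{B}{n\log_2(1/\theta)}. \tag{1}$$

We prove three results.

- **The optimal curve (Theorem 5.1).** Suppose that $n\to\infty$ and that $s,b$ have positive finite limits. The least possible error tends to a function $V(s,b)$. This is the error of a learner that has unlimited memory, but may watch only a fraction $b$ of the urns at any moment.
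- **Two thresholds (Theorem 5.2).** The function $V(s,b)$ equals the majority curve if and only if $b\ge1$. Its exponential rate of decay in $s$ is $2b(1-b)$ for $b\le1/2$, and is the majority rate $1/2$ for $b\ge1/2$.
- **Memory times sample size (Theorem 4.1).** For any $n$ and $B$, reaching a fixed error $\epsilon<1/2$ requires
$$kB\ \ge\ (1-o(1))\,w(\epsilon)\,\frac{n^2\log_2(1/\theta)}{\theta^2},\qquad w(\epsilon):=\frac{1-2\epsilon}{2}\,\ln\frac{1-\epsilon}{\epsilon}.$$
The constant is attained when $n+\log(1/\theta)\ll B\ll n\log(1/\theta)$.

### Earlier work on coins and memory

Testing a coin with finitely many states goes back to Hellman and Cover [9]; see the survey [1]. Brody and Verbin [6] studied the problem for branching programs. Braverman, Garg and Zamir [5] determined for which biases a single coin requires logarithmic memory.

The closest work is that of Braverman, Garg and Woodruff [4]. They show that computing the majority of $N$ fair tosses with large constant advantage takes $\Omega(\log N)$ bits, and that this cost adds up over randomly interleaved coins. An extension to several passes appears in [3]. We borrow two ideas from [4]. One is to measure progress by the variance of the sum that the state explains. The other is to split the entropy of the current state among the earlier inputs by the chain rule.

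Memory bounds for other learning problems are proved in [7, 12], and for noisy labels in [8, 15, 16]. To our knowledge, the earlier results for interleaved coins give orders of magnitude, and determine neither the leading constant nor the best error at a given memory size. Our main new tool is Proposition 3.1, a variance inequality with the sharp constant. It is linear in the memory and can be applied to each short stretch of the stream, which is what allows us to recover the whole curve. Our matching learners use Wald's sequential test [13] and a mean activity constraint of the kind introduced by Whittle [14].

Section 2 recalls the majority curve and its diffusion limit. Section 3 introduces bounded memory and analyzes a short stretch of the stream. Section 4 treats a prescribed final error, and Section 5 the limiting process. Section 6 lists the cases left open, and an appendix contains two technical verifications.

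## 2 The classical problem: background on majority voting

The target $f$ is uniform on $\{-1,1\}^n$. Example $t$ is $Z_t=(U_t,Y_t)$, where $U_t$ is uniform on $\{1,\dots,n\}$, and $Y_t\in\{-1,1\}$ equals $f(U_t)$ with probability $(1+\theta)/2$. All urn choices and label flips are independent. The variables

$$\xi_t=Y_tf(U_t)-\theta$$

are thus independent of one another, of $f$ and of the urn choices. They have mean $0$ and variance $1-\theta^2$. The *error* of a learner is the expected fraction of urns that it labels incorrectly.

Put $\sigma^2=\mu(1-\mu)$. By [2], when $k=\alpha n$ and $n\to\infty$, the error of majority voting tends to

$$e^{-\alpha}\Big(\tfrac12I_0(2\sigma\alpha)+\sum_{p\ge1}(\mu/\sigma)^pI_p(2\sigma\alpha)\Big),$$

where the $I_p$ are modified Bessel functions. When $\theta\to0$ and $\theta^2\alpha\to s$, the central limit theorem turns this into $\Phi(-\sqrt s)$, with $\Phi$ the standard normal distribution function.

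In this limit, $\theta$ times the sum of the labels in an urn becomes a Brownian motion $X$ whose drift is the unknown sign. We use the classical description of this process [10]. The posterior mean of the sign is $\tanh X_\tau$, and in its own filtration $X$ solves

$$dX_\tau=\tanh X_\tau\,d\tau+dW_\tau,\qquad X_0=0, \tag{2}$$

where $W$ is a standard Brownian motion. The error at position $x$ is

$$\operatorname{err}(x)=\frac{1-|\tanh x|}{2}=\frac1{1+e^{2|x|}}.$$

The process $\tanh X$ is a martingale whose quadratic variation grows at rate at most $1$. Hence bounded stopping times $\tau\le\tau'$ satisfy

$$0\le \mathbf E\operatorname{err}(X_\tau)-\mathbf E\operatorname{err}(X_{\tau'})\le\tfrac12\sqrt{\mathbf E(\tau'-\tau)}. \tag{3}$$

Starting from $x$ and observing for a further time $v>0$ gives the error

$$\operatorname{err}(x,v)=\frac1{2\cosh x}\int\min(e^xp_+,\,e^{-x}p_-),$$

where $p_\pm$ is the normal density with mean $\pm v$ and variance $v$. This function is continuous, even in $x$, nonincreasing in $v$, and strictly smaller than $\operatorname{err}(x,0):=\operatorname{err}(x)$. For $x\ge0$ and $0\le\lambda\le1$,

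$$\tfrac12\,\Phi\Big(-\frac{x+v}{\sqrt v}\Big)\ \le\ \operatorname{err}(x,v)\ \le\ e^{-2\lambda x-2\lambda(1-\lambda)v}. \tag{4}$$

The left side counts only the errors made when the sign is positive. The right side follows from $\min(y,z)\le y^{1-\lambda}z^\lambda$.

## 3 The urn model with bounded memory

### 3.1 Learners and their states

A *learner with $B$ bits* has at most $2^B$ states and a fixed initial state $M_0$. It updates its state by $M_t=\varphi_t(M_{t-1},Z_t)$ and computes its $n$ labels from $M_k$. The maps $\varphi_t$ are arbitrary, and may depend on $t,n,k,\theta$ and on a free source of random bits. We write $\epsilon^*(n,k,B)$ for the least error of such a learner.

The error is an average, so the random bits can be fixed without increasing it. In the lower bounds we therefore take the learner to be deterministic. We also continue the stream beyond time $k$, with the learner ignoring the extra examples. Information is measured in nats.

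### 3.2 What does the state retain about the balances?

Fix integers $q\ge2$ and $L\ge1$, and put $N=q^3L$. An *epoch* is a block of $Nn$ consecutive examples. Let $M$ and $M'$ be the states at its beginning and at its end. Define

$$D^u=\sum_{t\text{ in the epoch}}\xi_t\,\mathbf 1_{\{U_t=u\}},\qquad F^u=\mathbf E[D^u\mid f,M,M'].$$

Thus $D^u$ is the centered balance of urn $u$ over the epoch, and its variance is $(1-\theta^2)N$. The variable $F^u$ is the part of this balance that the two states explain. Let $H_L=1+\frac12+\dots+\frac1L$.

**Proposition 3.1** *For every $n\ge1$, every $0\le\theta<1$ and every deterministic learner with $B$ bits,*

$$\Big(\frac1{nN}\sum_{u=1}^n\mathbf E(F^u)^2\Big)^{1/2}\le\Big(\frac{2B\ln2}{nH_L}\Big)^{1/2}+\Big(\frac2q\Big)^{1/2}.$$

*Proof.* Put $Q=\sum_u\mathbf E(F^u)^2=\sum_u\mathbf E F^uD^u$. Cut the epoch into $qL$ *slots* of $q^2n$ examples. Let $M_{[i]}$ be the state after slot $i$. Let $\mathcal F_i$ be generated by $f$ and all examples up to the end of slot $i$; the index $0$ refers to the start of the epoch.

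*Trimming.* For $1\le r\le(q-1)L$, let $S^u_r$ be the sum of $\xi_t$ over the first $q^2$ examples of slot $r$ that fall in urn $u$, or over all of them if there are fewer. The number of examples that a slot sends to $u$ has mean $q^2$ and standard deviation at most $q$. So the expected number of terms in $D^u-\sum_rS^u_r$ is at most $Lq^2+qL\cdot q=2N/q$. Given the urn choices, these terms are independent and centered, with variance at most $1$. By Cauchy–Schwarz,

$$Q\le G+\sqrt{2nNQ/q},\qquad\text{where}\quad G=\sum_{r\le(q-1)L}\Big|\sum_u\mathbf EF^uS^u_r\Big|. \tag{5}$$

*Information.* For $r\le i$, let $\mathcal I_{r,i}$ be the mutual information between the examples of slot $r$ and $M_{[i]}$, conditionally on $\mathcal F_{r-1}$. The chain rule gives

$$\sum_{r\le i}\mathcal I_{r,i}\le B\ln2\qquad\text{for each }i. \tag{6}$$

Let $\mathcal A_{r,i}$ be generated by $\mathcal F_{r-1}$, the urn choices of slot $r$, and $M_{[i]}$. Conditionally on the first two of these, the $\xi_t$ of slot $r$ are independent. The sum of their individual conditional informations with $M_{[i]}$ is therefore at most $\mathcal I_{r,i}$. Pinsker's inequality then yields

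$$\sum_{t\text{ in slot }r}\mathbf E\big(\mathbf E[\xi_t\mid\mathcal A_{r,i}]\big)^2\le2\,\mathcal I_{r,i}.$$

The index sets defining $S^1_r,\dots,S^n_r$ are disjoint, $\mathcal A_{r,i}$-measurable, and of size at most $q^2$. Hence

$$\sum_u\mathbf E\big(\mathbf E[S^u_r\mid\mathcal A_{r,i}]\big)^2\le2q^2\,\mathcal I_{r,i}. \tag{7}$$

*Windows.* Consider the martingale $F^u_i=\mathbf E[F^u\mid\mathcal F_i]$. Given $f$, future examples are independent of past ones, so $F^u_i$ is a function of $(f,M,M_{[i]})$. In particular $F^u_i-F^u_{r-1}$ is $\mathcal A_{r,i}$-measurable. Since $S^u_r$ is $\mathcal F_r$-measurable and centered given $\mathcal F_{r-1}$, for every $i\ge r$ we have

$$\mathbf EF^uS^u_r=\mathbf E\big[(F^u_i-F^u_{r-1})S^u_r\big]=\mathbf E\big[(F^u_i-F^u_{r-1})\,\mathbf E[S^u_r\mid\mathcal A_{r,i}]\big].$$

Fix $1\le\ell\le L$ and take $i=r+\ell-1$. Martingale increments are orthogonal, and each lies in at most $\ell$ windows of length $\ell$. Thus

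$$\sum_{r\le(q-1)L}\ \sum_u\mathbf E(F^u_{r+\ell-1}-F^u_{r-1})^2\le\ell Q.$$

With (7) and Cauchy–Schwarz, this gives

$$\frac{G^2}{\ell}\le2q^2Q\sum_{r\le(q-1)L}\mathcal I_{r,\,r+\ell-1}.$$

Now sum over $\ell$. Each pair $(r,i)$ occurs at most once, and $i$ takes at most $qL$ values. By (6), $G^2H_L\le2NQB\ln2$. Inserting this in (5) proves the proposition. ∎

Let $N\to\infty$, with $q\to\infty$ slowly and $B=O(n\log N)$. For fair coins, the proposition says that the explained fraction of the variance is at most $2B/(n\log_2N)+o(1)$. A counter takes $(\frac12+o(1))\log_2N$ bits. For large $n$, giving counters to as many urns as possible therefore attains the bound whenever it is below $1$.

### 3.3 What does an epoch reveal about a label?

From now on $\theta\to0$, and we take

$$q=\lceil\ln^2(1/\theta)\rceil,\qquad L=\lfloor\theta^{-2}q^{-4}\rfloor,\qquad\delta=\theta^2N.$$

Then $\delta\sim1/q$ and $H_L\sim2\ln(1/\theta)$. In the rest of this section, all error terms are uniform in $n$, $B$, the learner and the epoch.

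Let $u$ be a uniformly random urn, independent of everything else, and let $f^u$ be $f$ with the label of $u$ reversed. Write $P_f(\cdot\mid M)$ for the law of $M'$ given $f$ and $M$. Its support does not depend on $f$. Put

$$R=\frac{P_{f^u}(M'\mid M)}{P_f(M'\mid M)}.$$

**Proposition 3.2** *Conditionally on $u$, $f$ and the examples preceding the epoch,*

$$\mathbf E(R-1)^2\le4\delta+O(\delta^2),\qquad\mathbf E\,\frac{(R-1)^4}{R^2}=O(\delta^2). \tag{8}$$

*Unconditionally,*

$$\mathbf E(R-1)^2\le4\delta\Big((1+o(1))\sqrt{\min(b,1)}+O(\sqrt\delta)\Big)^2. \tag{9}$$

*Proof.* The likelihood ratio of all the examples of the epoch is

$$\Lambda=\prod_t\big(1-c\,\xi_t\mathbf 1_{\{U_t=u\}}\big),\qquad c=\frac{2\theta}{1-\theta^2},$$

and $R=\mathbf E[\Lambda\mid u,f,M,M']$. Section 7.1 shows that $\Lambda$ satisfies both bounds in (8), and that $\|\Lambda-1+cD^u\|_2=O(\delta)$. The functions $(x-1)^2$ and $(x-1)^4/x^2=(x+1/x-2)^2$ are convex on $(0,\infty)$, so Jensen's inequality gives (8).

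Conditional expectation contracts $L^2$, so $\|R-1\|_2\le c\|F^u\|_2+O(\delta)$. Proposition 3.1 gives

$$\|F^u\|_2\le\sqrt N\big((1+o(1))\sqrt b+O(\sqrt\delta)\big).$$

This proves (9) for $b\le1$. For $b>1$ it follows from (8). ∎

### 3.4 The posterior of a random urn

Cut the stream into consecutive epochs. Let $\mathcal G_j$ be generated by $u$, the labels $f(u')$ for $u'\ne u$, and the states at the ends of the first $j$ epochs. Then

$$m_j=\mathbf E[f(u)\mid\mathcal G_j]$$

is a martingale in $(-1,1)$ with $m_0=0$. The learner has finished after $j^*=\lceil s/\delta\rceil$ epochs, and its answer at $u$ is $\mathcal G_{j^*}$-measurable. Therefore

$$\text{error}\ \ge\ \tfrac12\big(1-\mathbf E|m_{j^*}|\big). \tag{10}$$

Let $R$ be the ratio associated with epoch $j+1$. Bayes' formula reads

$$\operatorname{artanh}m_{j+1}-\operatorname{artanh}m_j=-\tfrac12f(u)\ln R. \tag{11}$$

Since $\tanh$ is 1-Lipschitz and $(\ln R)^2\le(R-1)^2/R$, it follows from (8) that

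$$\mathbf E(m_{j+1}-m_j)^4=O(\delta^2). \tag{12}$$

Define the *activity* $a_j$ by

$$\mathbf E\big[(m_{j+1}-m_j)^2\mid\mathcal G_j\big]=\delta\,a_j\,(1-m_j^2)^2. \tag{13}$$

To bound it, put $p=(1+m_j)/2$. Let $P_\pm$ be the laws of the next recorded state given $\mathcal G_j$ and $f(u)=\pm1$, and let $P=pP_++(1-p)P_-$. Then $m_{j+1}-m_j=(1-m_j^2)(P_+-P_-)/(2P)$, evaluated at that state. By convexity of $1/x$,

$$4\delta a_j=\sum\frac{(P_+-P_-)^2}{P}\le\sum(P_+-P_-)^2\Big(\frac p{P_+}+\frac{1-p}{P_-}\Big)=\mathbf E\big[(R-1)^2\mid\mathcal G_j\big].$$

Proposition 3.2 now gives

$$0\le a_j\le1+O(\delta),\qquad\mathbf Ea_j\le\big((1+o(1))\sqrt b+O(\sqrt\delta)\big)^2. \tag{14}$$

The first bound reflects the rate at which balls arrive. The second is imposed by the memory.

## 4 The static case: reaching a given error

Fix $0<\epsilon<1/2$. Let $k^*$ be the least $k$ with $\epsilon^*(n,k,B)\le\epsilon$, or $\infty$ if there is none.

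### 4.1 The lower bound

Let $\psi(m)=m\operatorname{artanh}m$. This function is even and convex, and $\psi(1-2\epsilon)=w(\epsilon)$. We have $\mathbf E\psi(m_j)=\mathbf E[f(u)\operatorname{artanh}m_j]$ and $\mathbf ER=1$. Hence (11) gives

$$\mathbf E\psi(m_{j+1})-\mathbf E\psi(m_j)=\tfrac12\,\mathbf E(R-1-\ln R).$$

The quantity $R-1-\ln R$ is at most $(R-1)^2/2$ for $R\ge1$, and at most $(R-1)^2/(2R)$ for $R<1$. In both cases it is at most $(R-1)^2/2+|R-1|^3/(2R)$. By Cauchy–Schwarz and (8), the increment above is at most $\frac14\|R-1\|_2^2+O(\delta)\|R-1\|_2$. Using (9) and summing over the epochs, we obtain

$$\mathbf E\psi(m_{j^*})\le(s+\delta)\Big((1+o(1))\sqrt{\min(b,1)}+O(\sqrt\delta)\Big)^2. \tag{15}$$

Suppose that the error is at most $\epsilon$. By (10) and Jensen's inequality, the left side of (15) is at least $w(\epsilon)$.

Fano's inequality, applied to each label, also gives $B\ge n(1-h_2(\epsilon))$, where $h_2$ is the binary entropy in bits. So $b$ is at least a constant times $1/\ln(1/\theta)$, and $\delta=o(\min(b,1))$. Inequality (15) becomes $w(\epsilon)\le(1+o(1))(sb+\delta)$, that is,

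$$sb\ge w(\epsilon)-o(1). \tag{16}$$

### 4.2 A learner that reuses its counters

Assume that $(B-2n)/\ln(1/\theta)\to\infty$ and $B=o(n\ln(1/\theta))$. Fix $0<\epsilon'<\epsilon$ and choose $x>0$ with $\operatorname{err}(x)=\epsilon'$, so that $x\tanh x=w(\epsilon')$. Put $d=\lceil x/\operatorname{artanh}\theta\rceil$.

To *test* an urn, add up its incoming labels until the sum reaches $\pm d$, and record the sign. By the gambler's ruin formula, the test errs with probability $1/(1+e^{2d\operatorname{artanh}\theta})\le\epsilon'$. Let $T$ be its duration, counted in examples of the whole stream. Wald's identity gives

$$\mathbf ET=\frac{nd}\theta\tanh(d\operatorname{artanh}\theta)\sim\frac{n\,w(\epsilon')}{\theta^2}.$$

From any value of the sum, the expected remaining time is at most $2nd/\theta$. The Markov property then gives $\mathbf ET^2\le2(2nd/\theta)^2=O((\mathbf ET)^2)$.

Use two bits per urn to mark it as undecided, positive or negative. The remaining memory holds

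$$g=\Big\lfloor\frac{B-2n}{\log_2(2d+1)}\Big\rfloor\sim\frac{B-2n}{\log_2(1/\theta)}$$

counters. Divide the urns into $g$ queues of length at most $\lceil n/g\rceil$, and let each counter test the first undecided urn of its queue.

The durations within a queue are independent copies of $T$, and $n/g\to\infty$. For any fixed $\gamma>0$, Chebyshev's inequality shows that a given queue is finished by time $(1+\gamma)(n/g)\mathbf ET$ with probability $1-o(1)$. The error at that time is at most $\epsilon'+o(1)$. Letting $\gamma\downarrow0$ and $\epsilon'\uparrow\epsilon$, and combining with (16), we have proved the following.

**Theorem 4.1** *Fix $0<\epsilon<1/2$ and let $\theta\to0$. Uniformly in $n\ge1$ and $B>0$,*

$$k^*\ge(1-o(1))\,w(\epsilon)\,\frac{n^2\log_2(1/\theta)}{B\,\theta^2}.$$

*If $(B-2n)/\ln(1/\theta)\to\infty$ and $B=o(n\ln(1/\theta))$, then*

$$k^*\le(1+o(1))\,w(\epsilon)\,\frac{n^2\log_2(1/\theta)}{(B-2n)\,\theta^2}.$$

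*If in addition $B/n\to\infty$, the two bounds are asymptotically equal.*

For example, take three bits per urn and $n\gg\ln(1/\theta)$. The optimal sample size is then of order $n\theta^{-2}\ln(1/\theta)$, against $n\theta^{-2}$ for majority voting.

## 5 The dynamic case: the optimal learning curve

When $b$ stays bounded away from $0$, a single test takes a noticeable part of the available time, and the order in which urns are observed matters.

Let $X$ solve (2), with $W$ a Brownian motion in some filtration $(\mathcal H_\tau)$. A *schedule of load $b$* is a process $(A_t)_{0\le t\le s}$ with $A_0=0$, such that each $A_t$ is an $(\mathcal H_\tau)$-stopping time and, for $t\le t'$,

$$0\le A_{t'}-A_t\le t'-t,\qquad\mathbf E(A_{t'}-A_t)\le b\,(t'-t).$$

Here $A_t$ is the time for which a typical urn has been watched up to time $t$. The last condition says that at most a fraction $b$ of the urns are watched at once. Define

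$$V(s,b)=\inf\ \mathbf E\operatorname{err}(X_{A_s}),$$

the infimum being over all filtered spaces and all schedules of load $b$.

**Theorem 5.1** *Let $\theta\to0$, and suppose that the two quantities in (1) tend to $s,b\in(0,\infty)$. Then, however $n$ varies,*

$$\liminf\epsilon^*(n,k,B)\ge V(s,b).$$

*If $n\to\infty$, then $\epsilon^*(n,k,B)\to V(s,b)$.*

The next two subsections prove the two halves.

### 5.1 From a learner to a schedule

Take learners along a subsequence realizing the lower limit. Interpolate the martingale of Section 3.4 linearly, with value $m_j$ at time $j\delta$, and put $A_t=\int_0^ta_{\lfloor v/\delta\rfloor}\,dv$.

Section 7.2 deduces from (12)–(15) that a further subsequence converges in law to a continuous pair $(m,A)$ with the following properties on $[0,s]$:

- $A$ is nondecreasing and 1-Lipschitz, $A_0=0$, and $\mathbf E(A_{t'}-A_t)\le b(t'-t)$;
- $m$ is a martingale in $(-1,1)$, with $m_0=0$ and $d\langle m\rangle=(1-m^2)^2\,dA$.

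By (10), the limiting error is at least $(1-\mathbf E|m_s|)/2$.

Put $x_t=\operatorname{artanh}m_t$. Itô's formula gives

$$x_t=\int_0^t\frac{dm_v}{1-m_v^2}+\int_0^t\tanh x_v\,dA_v.$$

The first integral is a continuous martingale with quadratic variation $A$. By the Dambis–Dubins–Schwarz theorem [11, Ch. V], on an extension of the space it equals $W_{A_t}$, where $W$ is a Brownian motion in a filtration for which every $A_t$ is a stopping time.

Let $X$ solve (2) with this $W$. Both $x_t$ and $X_{A_t}$ solve $y_t=W_{A_t}+\int_0^t\tanh y_v\,dA_v$, so they coincide by Gronwall's lemma. Thus $A$ is a schedule of load $b$, and

$$\tfrac12(1-\mathbf E|m_s|)=\mathbf E\operatorname{err}(X_{A_s})\ge V(s,b).$$

### 5.2 From a schedule to a learner

Fix $0<\gamma<1$ and a schedule $A$ of load $b$ with error at most $V(s,b)+\gamma$. Put $j_0=\lceil2/b\rceil$. Divide $[0,s]$ into $J>j_0$ *periods* of length $h=s/J$, with $J$ so large that $j_0h\le\gamma$.

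*Watching for whole periods.* Adjoin to $\mathcal H_0$ an independent variable $\omega$, uniform on $(0,1)$. For $0\le j\le J-j_0$, set

$$\nu_j=\big\lceil\omega+A_{(1-\gamma)jh}/h\big\rceil,\qquad y_j=X_{h\nu_j}.$$

Then $\nu_0=1$ and $\nu_j-\nu_{j-1}\in\{0,1\}$. Since $\mathbf E\lceil\omega+z\rceil=z+1$ for every real $z$,

$$\Pr(\nu_j>\nu_{j-1})\le(1-\gamma)b.$$

The event $\{\nu_j\le i\}=\{A_{(1-\gamma)jh}\le(i-\omega)h\}$ belongs to $\mathcal H_{ih}$. So $h\nu_j$ is a stopping time, and the event $\{\nu_j>\nu_{j-1}\}$ is known at time $h\nu_{j-1}$. Moreover $h\nu_{J-j_0}\ge A_{(1-\gamma)(s-j_0h)}$. Two applications of (3) give

$$\mathbf E\operatorname{err}(y_{J-j_0})\le V(s,b)+\gamma+\tfrac12\sqrt{\gamma(s+1)}. \tag{17}$$

*A Markov rule.* Let $p_j(y)=\Pr(\nu_j>\nu_{j-1}\mid y_{j-1}=y)$. Consider the chain that starts with the law of $X_h$. At step $j$, from position $y$, it runs the diffusion for time $h$ with probability $p_j(y)$, and otherwise stays where it is. By the strong Markov property and induction, its position after step $j$ has the law of $y_j$.

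Approximate each $p_j$, in $L^1$ of the law of $y_{j-1}$, by a continuous function with values in $[0,1]$. The old and new chains can be coupled so that their decisions differ with probability at most the sum of the approximation errors. We may therefore assume that the $p_j$ are continuous, that the probability of moving at each step is at most $(1-\gamma/2)b$, and that (17) holds with an extra $\gamma$ on the right.

This chain has a statistical realization. Draw a fair sign $f_0$, start at $0$, and let the initial step and every later move add an independent normal variable of mean $f_0h$ and variance $h$. The posterior mean of $f_0$ is always $\tanh y$. So the final sign of $y$ is wrong with probability $\mathbf E\operatorname{err}(y)$.

*The learner.* Cut the stream into $J$ periods of $\lfloor k/J\rfloor$ examples, and let $K=\lceil\ln(1/\theta)\rceil$. Each urn has a flag and a *score*, initially $0$. The score is kept rounded to a multiple of $1/K$ in $[-K,K]$.

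Each urn is flagged during exactly one of the first $j_0$ periods, chosen uniformly and independently. In period $j_0+j$ it is flagged with probability $p_j(\text{score})$, using an independent coin. If more than $(1-\gamma/4)bn$ urns are flagged in a period, the excess flags are removed.

A flagged urn receives a counter, which adds up its labels during the period and saturates at $\pm\lceil K/\theta\rceil$. At the end of the period, $\theta$ times the counter is added to the score and the counter is released. The final labels are the signs of the scores. The memory used is at most

$$(1-\gamma/4)\,b\,n\log_2(1/\theta)+O(n\log K),$$

which is less than $B$ for small $\theta$.

First ignore the limit on the number of flags, and fix two distinct urns. Given $f$, consider their label sums over the $J$ periods, multiplied by $\theta$. By Lindeberg's theorem, these converge jointly to independent normal variables, with mean $f(u)h$ for urn $u$ and variance $h$. Saturation has vanishing probability by Kolmogorov's inequality, and the effect of rounding and clipping the scores vanishes. Since the $p_j$ are continuous, the scores and flags of the two urns converge to two independent copies of the chain.

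The urns are exchangeable and $n\to\infty$. By Chebyshev's inequality, the fraction flagged in each period converges in probability to a number at most $(1-\gamma/2)b$. With probability tending to $1$, no flag is therefore ever removed.

The final law of the chain has a density, so the error of the learner converges to that of the chain. Letting $\gamma\downarrow0$ completes the proof of Theorem 5.1. ∎

### 5.3 The influence of the memory ratio $b$

*The majority curve.* Every schedule has $A_s\le s$, so (3) gives $V(s,b)\ge\mathbf E\operatorname{err}(X_s)=\Phi(-\sqrt s)$. If $b\ge1$, the schedule $A_t=t$ attains this value.

Suppose that $b<1$, and put $v_0=(1-b)s/2$. Since $\mathbf E(s-A_s)\ge(1-b)s$, the event $s-A_s\ge v_0$ has probability at least $(1-b)/2$. Choose $x_0$ with $\Pr(\sup_{\tau\le s}|X_\tau|>x_0)\le(1-b)/4$. By the strong Markov property at $A_s$,

$$\begin{aligned}\mathbf E\operatorname{err}(X_{A_s})-\Phi(-\sqrt s)&=\mathbf E\big[\operatorname{err}(X_{A_s})-\operatorname{err}(X_{A_s},s-A_s)\big]\\&\ge\frac{1-b}4\ \min_{|x|\le x_0}\big(\operatorname{err}(x)-\operatorname{err}(x,v_0)\big).\end{aligned}$$

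The last quantity is positive and does not depend on the schedule.

*A lower bound for large $s$.* Let $b<1/2$, and put $v=bs/(1-b)$ and $t=s-v$. Then $bt+v=2bs$. Since $A_s\le A_t+v$, the error of a schedule is at least $\mathbf E\operatorname{err}(X_{A_t},v)$.

By (2), $\mathbf E|X_{A_t}|\le bt+\sqrt s$. Markov's inequality shows that $|X_{A_t}|\le bt+\sqrt s+1$ with probability at least $1/(s+\sqrt s+1)$. The left side of (4) now gives

$$V(s,b)\ge\frac{1}{2(s+\sqrt s+1)}\,\Phi\Big(-\frac{2bs+\sqrt s+1}{\sqrt v}\Big)=e^{-2b(1-b)s+o(s)}.$$

For $b\ge1/2$ we use $V(s,b)\ge\Phi(-\sqrt s)=e^{-s/2+o(s)}$.

*An upper bound for large $s$.* Fix $0<\rho<\min(b,1)$ and $\gamma>0$. We watch an urn at rate $\rho$ until it falls behind, and at full rate afterwards:

$$T=\inf\{t:|X_{\rho t}|\le\rho t-\gamma s\},\qquad A_t=\rho\min(t,T)+(t-T)_+.$$

Each $A_t$ is a stopping time, since it is determined at the earlier stopping time $\rho\min(t,T)$. The process $X$ is distributed as a Brownian motion with drift $\pm1$. On $\{T\le s\}$, its Brownian part reaches modulus $\gamma s$ by time $s$, so $\Pr(T\le s)\to0$ as $s\to\infty$. The load is at most $\rho+\Pr(T\le s)$, which is less than $b$ for large $s$.

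On $\{T\le s\}$ we have $|X_{\rho T}|=\rho T-\gamma s$. By (4) with $\lambda=1-\rho$, the conditional error is at most

$$e^{-2(1-\rho)(\rho T-\gamma s)-2\rho(1-\rho)(s-T)}\le e^{-2\rho(1-\rho)s+2\gamma s}.$$

On $\{T>s\}$ the error is at most $e^{-2(\rho-\gamma)s}$, which is smaller still. Letting $\gamma\downarrow0$ and $\rho\uparrow\min(b,1/2)$ matches the lower bound. The following theorem collects these facts.

**Theorem 5.2** *Let $s,b>0$. Then $V(s,b)=\Phi(-\sqrt s)$ if $b\ge1$, and $V(s,b)>\Phi(-\sqrt s)$ if $b<1$. Moreover,*

$$\lim_{s\to\infty}-\frac{\ln V(s,b)}s=\begin{cases}2b(1-b)&\text{if }b\le1/2,\\[2pt]1/2&\text{if }b\ge1/2.\end{cases}$$

The limit $s\to\infty$ is taken after the limit $\theta\to0$ of Theorem 5.1.

## 6 Conclusion and extensions

At high noise, the balances on which the analysis of [2] rests are an asymptotically smallest state for following the majority curve. Removing any fixed fraction of their bits raises the limiting error at every positive time. With less memory and many urns, it is optimal to keep full counters for some urns and coarse scores for the others. No encoding of the whole system does better to first order.

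Three questions are left open. We do not determine the optimal tradeoff at a fixed noise rate. When $B/n$ stays bounded, stored answers compete with the counters for space, and Theorem 4.1 does not give the exact constant. Finally, we have studied only the mean error, and the analogue under bounded memory of the gaussian fluctuations in [2] remains to be found.

## 7 Appendix

### 7.1 Moments of the likelihood ratio

Fix $u$, $f$ and the examples preceding the epoch. Put $y=\operatorname{artanh}\theta$. An example falling in $u$ contributes to $\Lambda$ a factor $e^{-2y}$ with probability $(1+\theta)/2$, and $e^{2y}$ otherwise. For an integer $j$ with $|j|\le2$, the $j$th moment of this factor is

$$\omega_j=\cosh2jy-\theta\sinh2jy=1+2j(j-1)\theta^2+O(\theta^4).$$

Since $\theta^2\le\delta\to0$, we have, uniformly in $n$,

$$\mathbf E\Lambda^j=\Big(1+\frac{\omega_j-1}n\Big)^{Nn}=1+2j(j-1)\delta+O(\delta^2).$$

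Also $\mathbf E\Lambda=1$. It follows that $\mathbf E(\Lambda-1)^2=4\delta+O(\delta^2)$, and that

$$\mathbf E\frac{(\Lambda-1)^4}{\Lambda^2}=\mathbf E\big(\Lambda^2+\Lambda^{-2}-4\Lambda-4\Lambda^{-1}+6\big)=(4+12-16)\delta+O(\delta^2)=O(\delta^2).$$

When the product defining $\Lambda$ is expanded, distinct terms are orthogonal. The terms of degree one add up to $-cD^u$, whose variance is $4\delta/(1-\theta^2)\ge4\delta$. Hence $\mathbf E(\Lambda-1+cD^u)^2=O(\delta^2)$.

### 7.2 Passage to the limit

We consider the interpolated pairs of Section 5.1 on $[0,s+1]$. Burkholder's inequality and (12) give

$$\mathbf E(m_{j+i}-m_j)^4=O\big((i\delta)^2\big).$$

The first components are therefore tight by Kolmogorov's criterion. The second components are $(1+O(\delta))$-Lipschitz by (14), hence also tight.

Let $(m,A)$ be a limit in law. The stated properties of $A$ follow from (14) and bounded convergence. By (13), the discrete processes

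$$m_j\qquad\text{and}\qquad m_j^2-\sum_{i<j}\delta a_i(1-m_i^2)^2$$

are martingales, uniformly bounded on our time interval. Stieltjes integrals pass to the limit when the integrands and the integrators converge uniformly and the integrators are uniformly Lipschitz. Test the two martingale identities against bounded continuous functions of the past of the pair. In the limit, $m$ and $m^2-\int(1-m^2)^2\,dA$ are martingales in the filtration generated by $(m,A)$. This identifies $\langle m\rangle$.

Finally $j^*\delta\to s$, so $m_{j^*}$ converges in law to $m_s$. Set $\psi(\pm1)=\infty$. Inequality (15) and Fatou's lemma give $\mathbf E\psi(m_s)<\infty$, so $|m_s|<1$ almost surely. A martingale in $[-1,1]$ stays at an endpoint once it reaches it. Hence $|m_t|<1$ on all of $[0,s]$.
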